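# Reinforcement Learning with a Forgetful Terminator: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Termination Markov Decision Process (TerMDP), an observer ends the episode with a probability that grows with the hidden costs the agent has incurred. Efficient algorithms are known when the observer remembers perfectly or forgets exponentially. We determine the complexity of the problem for every efficiently computable forgetting curve. Square-root regret is always attainable, even when the curve is unknown. The running time, however, is exponential in a *capacity* given by the Hankel singular values of the curve. Under the randomized Exponential Time Hypothesis, we prove a matching lower bound for each individual curve, up to constants in the exponent and polynomial changes of the instance size. Consequently, polynomial-time planning and learning are possible if and only if the curve satisfies a linear recurrence. On instances of size $N$, planning takes time $N^{\Theta(w)}$ for a window of length $w$, and $N^{\Theta(\log^2N)}$ for power-law forgetting.

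## 1 Introduction

A passenger takes over from a driving agent, or a user leaves a recommender system, after a succession of bad experiences. Tennenholtz et al. [2022] introduced the TerMDP to describe such interruptions. Their terminator adds up unknown costs and stops the agent with a probability that is logistic in the total. They showed that the costs can be learned from terminations, and that the agent can plan efficiently by appending the total to its state.

People forget, however. The theory of Tennenholtz et al. assumes perfect recall, while their practical algorithm, their experiments and their model of human supervisors use a sliding window. Studies of human memory suggest a third shape, a power law [Wixted and Ebbesen, 1991]. In neither case does one running total summarize the past. This leaves a basic question open: **which terminators can an agent efficiently learn to live with?**

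We answer this question for every monotone way of forgetting. **(1)** We define the capacity of a forgetting curve and show that it governs the running time of planning and learning (Section 3). **(2)** We give a learner with $\tilde O(\sqrt K)$ regret that attains this running time without knowing the curve (Section 4). **(3)** We show that the memory of any terminator can be used to encode a hard problem whose size is its capacity (Section 5). **(4)** We deduce a dichotomy, together with tight exponents for windows and power laws.

## 2 Termination Markov Decision Process with Forgetting

A *forgetting curve* is a sequence $1=f_0\ge f_1\ge\dots\ge0$. An $f$-TerMDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. At step $h$ the agent plays $a_h$ in state $s_h$ and receives a reward in $[0,1]$ with mean $r_h(s_h,a_h)$. If $h<H$, an independent coin then ends the episode with probability $\rho(z_h)$, where

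$$z_h=\sum_{t=1}^h f_{h-t}\,c_t(s_t,a_t)-b,\qquad \rho(z)=\frac1{1+e^{-z}}.$$

If the agent survives, it moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The costs $c$ and the bias $b$ are real and unobserved. The original TerMDP is the case $f\equiv1$, and a window of length $w$ is $f_t=\mathbf 1\{t<w\}$.

Policies may depend on the history. We write $V^\pi$ for the expected total reward, $V^*$ for its maximum, and $\mathrm{Reg}(K)=\sum_{k\le K}(V^*-V^{\pi_k})$. As in the original model, $\kappa$ bounds $1/\dot\rho(z_h)$ over all state-action sequences. Note that $e^{|z|}\le1/\dot\rho(z)\le4e^{|z|}$.

**Computational Problems.** An instance has *size* $N\ge4$ if $S,A,H,|b|,\|c\|_\infty\le N$. A *planner* receives the model, in numbers of at most $N$ bits, and must find $V^*$ and an optimal policy to within $1/N$. A *learner* receives $N,\kappa,K$ and interacts with an unknown model. It has *polynomial regret* if $\mathbb E\,\mathrm{Reg}(K)\le(N\kappa)^pK^{1-1/p}$ for some constant $p$.

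A curve is *computable* if $f_t$ can be evaluated to $j$ bits in time $\mathrm{poly}(t,j)$. It is *recurrent* if it eventually satisfies a linear recurrence with constant coefficients.

We write ETH for the randomized Exponential Time Hypothesis. We use only its consequence that, for some $\gamma_0>0$, no bounded-error algorithm decides 3-colorability of $m$-vertex graphs in time $O(2^{\gamma_0m})$ [Impagliazzo et al., 2001].

**Notations.** Set $f_t=0$ for $t<0$, and define the $n\times n$ matrices

$$G_n=(f_{i+j-1})_{i,j},\qquad T_n=(f_{i-j})_{i,j}.$$

The Hankel matrix $G_n$ gives the effect of the last $n$ costs on the next $n$ logits. The Toeplitz matrix $T_n$ gives the effect of the next $n$ costs. Both have operator norm at most $n$. We write $\sigma_i$ for the $i$-th largest singular value, $[n]=\{1,\dots,n\}$, and $\tilde O$ to hide powers of $\ln(NK)$.

## 3 The Complexity of Overcoming Termination

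We measure a terminator by the number of bits about the past that affect its future behavior at precision $1/n$.

**Definition.** The *dimension* and the *capacity* of $f$ at scale $n$ are

$$d_f(n)=\#\{i:\sigma_i(G_n)\ge1/n\},\qquad \mathcal E_f(n)=\sum_{i\le d_f(n)}\log_2\big(n\,\sigma_i(G_n)\big).$$

Non-integer arguments are rounded down.

**Theorem 1 (Complexity of Forgetting).** *There are absolute constants $C,\gamma>0$ such that the following holds for every computable forgetting curve $f$.*

*(a) Planning can be done in time $\mathrm{poly}(N)\,2^{C\mathcal E_f(N^C)}$.*

*(b) Expected regret $\tilde O(H^5SA\sqrt{\kappa K})$ can be attained in total time $\mathrm{poly}(NK)\,2^{C\mathcal E_f((NK)^C)}$.*

*Suppose also that $f$ is not recurrent and that ETH holds.*

*(c) No algorithm with running time $\mathrm{poly}(N)\,2^{\gamma\mathcal E_f(N^{1/C})}$ distinguishes $V^*\ge0.99$ from $V^*\le0.01$.*

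*(d) No learner with polynomial regret has total running time $\mathrm{poly}(NK)\,2^{\gamma\mathcal E_f(N^{1/C})}$, even on instances with nonnegative costs and $\kappa\le N$.*

The lower bounds apply to algorithms designed for the one curve $f$. Since $\mathcal E_f(n)=O(\log n)$ exactly when $f$ is recurrent (Lemma 9), we obtain a dichotomy.

**Corollary 2 (Dichotomy).** *Under ETH, the following are equivalent for a computable forgetting curve: it admits polynomial-time planning; it admits polynomial regret in polynomial time; it is recurrent.*

Recurrent curves are those whose logits can be maintained by a fixed number of linearly updated totals. State augmentation therefore accounts for every tractable terminator. Appendix F evaluates the two families from the introduction.

**Corollary 3 (Windows and Power Laws).** *Assume ETH.*

*(a) For every sufficiently large $w$, planning with a window of length $w$ has time complexity $N^{\Theta(w)}$. If $w$ is part of the input, distinguishing $V^*\ge0.99$ from $V^*\le0.01$ is NP-hard.*

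*(b) For $f_t=(1+t)^{-\alpha}$ with rational $\alpha>0$, planning has time complexity $N^{\Theta(\log^2N)}$.*

## 4 An Optimistic Approach to Unknown Forgetting

**Planning.** Under a curve $g$, the past affects terminations from step $h$ onward only through the *influence vector*

$$\mu=\Big(\sum_{t<h}g_{h'-t}\,c_t(s_t,a_t)\Big)_{h'=h}^H.$$

Our planner builds sets $\mathcal M_h$ of such vectors, starting from $\mathcal M_1=\{0\}$. It extends each vector in $\mathcal M_h$ by each state-action pair. It then lets $\mathcal M_{h+1}$ be a maximal subset of the results with pairwise sup-distances greater than $N^{-5}$. Each result is replaced by a nearest retained vector, and the MDP on pairs $(s,\mu)$ is solved by backward induction.

**Lemma 4 (Approximate Planning).** *Consider a $g$-TerMDP of size $N$, allowing rewards in $[0,N]$. The planner returns a policy $\pi$ and a number within $1/(4N)$ of both $V^*$ and $V^\pi$. If $\max_{t<H}|g_t-f_t|\le N^{-8}$, then $|\mathcal M_h|\le N^{10\,d_f(N^8)}$ for all $h$.*

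**Learning the Curve.** The logits are bilinear in the curve and the costs, so the likelihood need not be jointly concave. We get around this by showing that listing all curves of dimension $d$ is about as cheap as planning with one of them.

**Lemma 5 (Candidate Curves).** *Let $n\ge8H^3$. In time $n^{O(d+1)}$ one can list a set $\mathcal F$ of $n^{O(\min\{d,H\}+1)}$ forgetting curves with the following property. Whenever $d_f(n)\le d$, some $g\in\mathcal F$ satisfies $\max_{t<H}|g_t-f_t|\le20H/n$.*

**Learning the Costs.** The entries of $T_n^{-1}$ lie in $[-1,1]$ for every forgetting curve (Lemma 8). This extends the local confidence bound of Tennenholtz et al. [2022] to all curves. The same lemma absorbs the bias into the costs, so for learning we take $b=0$ and $\|c\|_\infty\le2N$.

Let $z_h(g,c')$ be the logit under curve $g$ and costs $c'$. Let $\mathcal C_g$ be the set of $c'$ with $\|c'\|_\infty\le2N$ and $|z_h(g,c')|\le1+\ln\kappa$ on all state-action sequences with $h<H$. Let $\mathcal L^k(g,c')$ be the log-likelihood of the termination indicators observed before episode $k$.

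### 4.1 The Algorithm

Let $n_h^k(s,a)$ count the visits to $(h,s,a)$ before episode $k$. Let $\tilde n_h^k(s,a)$ count those not followed by termination, and compute the empirical $\hat r,\hat P$ from these visits. If there are none, choose any valid $\hat r,\hat P$. For a large absolute constant $C_0$, set

$$\beta=C_0SAH\ln(NK),\qquad B=88\kappa(2\beta+4),$$

$$b^p=\min\Big\{2,\sqrt{C_0S\ln(NK)/\tilde n_h^k(s,a)}\Big\},\qquad b^c=2\sqrt{HB/n_h^k(s,a)},$$

with $1/0=\infty$.

> **Algorithm 1.** Require $N,\kappa,K,d$. Let $\bar N=4NK$, and take $\mathcal F$ from Lemma 5 with $n=\bar N^{10}$. In episode $k$:
>
> 1. For each $g\in\mathcal F$, find $\hat c^g$ maximizing $\mathcal L^k(g,\cdot)$ over $\mathcal C_g$ to within $1$.
> 2. Keep the curves for which $\mathcal L^k(g,\hat c^g)$ is within $\beta+2$ of the largest such value.
> 3. For each kept $g$, run the planner at size $\bar N$ on $\hat P$, $\bar r=\hat r+Hb^p$ and $\bar c=\max\{\hat c^g-b^c,-2N\}$. Abandon the run if some $|\mathcal M_h|$ exceeds $\bar N^{10d}$.
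> 4. Play the policy with the largest planned value, or any policy if all runs were abandoned.

**Theorem 6 (Regret).** *If the unknown curve satisfies $d_f(\bar N^{10})\le d$, Algorithm 1 runs in time $(NK)^{O(d+1)}$ and*

$$\mathbb E\,\mathrm{Reg}(K)=\tilde O\big(H^5SA\sqrt{\kappa K}\big).$$

Lemma 4 proves Theorem 1(a), and Theorem 6 proves Theorem 1(b), because $d_f(n)\log_2n\le\mathcal E_f(n^2)$. For a computable curve, approximating the singular values of $G_n$ supplies a valid input $d\in[d_f(n),d_f(2n)]$.

## 5 The Terminator as a Memory

The state of a TerMDP holds only $O(\log N)$ bits, while its terminator may hold many more. We use the terminator to store a proposed solution of a hard problem.

The agent first plays costs that encode its solution. The environment then draws one constraint at random and raises the termination probability. To survive and be rewarded, the agent must play new costs that cancel what the terminator remembers. The cancelling costs reveal the stored solution, so a few counters suffice to check the constraint. Cancellation is possible because $T_n^{-1}$ is bounded, which is also the fact that makes the costs learnable.

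A *constraint problem* with $d$ variables over $[n]$ consists of relations $\mathcal R_{ij}\subseteq[n]^2$ for $i,j\in[d]$. It is satisfiable if some $\chi\in[n]^d$ has $(\chi_i,\chi_j)\in\mathcal R_{ij}$ for all $i,j$.

**Theorem 7 (Reduction).** *Let $f$ be computable and let $n$ exceed an absolute constant. Given a constraint problem with $d\le d_f(n)$ variables over $[n]$, one can construct in time $\mathrm{poly}(n)$ two $f$-TerMDPs of size $n^C$. In both, the total reward of an episode is $0$ or $1$.*

*(A) In the first, $V^*\ge0.99$ if the problem is satisfiable, and $V^*\le0.01$ otherwise.*

*(B) The second has $c\ge0$ and $\kappa\le n^C$, and comes with a number $v$. Here $V^*\ge v$ if the problem is satisfiable, and $V^*\le v-n^{-16}$ otherwise.*

Appendix E proves this theorem and deduces Theorem 1(c) and (d).

## 6 Related Work

**History-Dependent RL.** The closest work is Tennenholtz et al. [2022], on perfect recall, and Tennenholtz et al. [2023], on exponentially discounted histories with several contexts. Both curves have dimension at most one. Our use of optimistic costs and local confidence bounds follows these papers. McMahan and Zhu [2024] prove NP-hardness under cumulative constraints and give approximation algorithms. Brihaye et al. [2020] study a different kind of window objective, which admits pseudo-polynomial algorithms. Our hard instances have polynomially bounded costs and resist approximation.

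**Hankel Matrices and Memory.** Hankel singular values are the classical measure of the order of a linear system [Glover, 1984]. Song [2026] shows that algebraic memory needs order $\log^2(1/\epsilon)$ linear modes at accuracy $\epsilon$. Xu [2026] relates Hankel rank to the dimension of exact recursive summaries of a reward stream. These results bound the size of a representation, and leave open whether some other algorithm could plan faster. We claim no novelty for the $\log^2n$ growth in Appendix F.

**Computational Lower Bounds.** Kane et al. [2022] establish a computational-statistical gap for RL with linear value functions. Golowich et al. [2023] give quasi-polynomial upper and lower bounds for observable POMDPs. Hardness of planning through a randomly chosen constraint goes back to Papadimitriou and Tsitsiklis [1987]. Our classification, with a lower bound for each member of a family, is in the spirit of Marx [2010].

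**Tools.** The planner uses the trimming idea from knapsack approximation schemes [Ibarra and Kim, 1975]. Lemma 5 uses the rotation parametrization of lattice filters [Gray and Markel, 1975]. Our likelihood concentration argument is standard [Zhang, 2006].

## 7 Discussion

The regret bound of Theorem 6 has the same form for all forgetting curves, while the computation ranges from polynomial to exponential. Forgetting can make the problem harder. Perfect recall has dimension one, but a window must retain each cost until it expires.

**The Role of $\kappa$.** Theorem 1(d) holds with polynomial $\kappa$, where polynomially many episodes suffice for learning. The computational barrier is therefore separate from the saturation of the logistic function. The constant-gap instances of Theorem 1(c) do use signed costs and exponentially large $\kappa$.

**Limitations.** The lower bounds are conditional and worst-case, and their instances have polynomially large state and action spaces. They match the upper bounds only up to constants in the exponent and polynomial changes of $N$, with $K=\mathrm{poly}(N)$ in the case of learning. Algorithm 1 needs an upper bound on the dimension, and we have not optimized the polynomial factors in its regret.

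## Organization of the Appendix

Appendix A collects facts about forgetting curves. Appendices B–D prove the upper bounds, Appendix E proves the lower bounds, and Appendix F treats windows and power laws.

## A Forgetting Curves

**Lemma 8 (Inversion).** *Let $u_0=1$, let $u_t=\sum_{j=1}^t(f_{j-1}-f_j)u_{t-j}$ for $t\ge1$, and let $u_t=0$ for $t<0$. Then $u_t\in[0,1]$ and $\sum_{j=0}^tf_{t-j}u_j=1$ for all $t\ge0$. The matrix $T_n^{-1}$ is lower triangular with entries in $[-1,1]$.*

*Proof.* The weights $f_{j-1}-f_j$ are nonnegative with sum at most $1$, so $u_t\in[0,1]$ by induction. The generating functions $F$ and $U$ of the two sequences satisfy the renewal identity $(1-X)F(X)U(X)=1$. Thus $FU=1/(1-X)$, and $1/F$ has coefficients $u_t-u_{t-1}$. ∎

In particular, replacing $c_h$ by $c_h-bu_{h-1}$ absorbs the bias.

**Lemma 9 (Capacity).** *The functions $d_f$ and $\mathcal E_f$ are nondecreasing, and:*

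*(a) $\tfrac12\mathcal E_f(n)\le d_f(n)\log_2n\le\mathcal E_f(n^2)$.*

*(b) $\mathcal E_f(n+1)\le\mathcal E_f(n)+4\log_2(n+1)+2$.*

*(c) If $f$ is recurrent, then $\mathcal E_f(n)=O(\log n)$. Otherwise $\mathcal E_f(n)/\log n\to\infty$.*

*Proof.* Deleting a row and a column gives

$$\sigma_{i+2}(G_{n+1})\le\sigma_i(G_n)\le\sigma_i(G_{n+1}).$$

Together with $\sigma_1(G_n)\le n$ and $n\log_2(1+1/n)\le2$, this proves monotonicity, (a) and (b).

By Kronecker's theorem, $f$ is recurrent if and only if the ranks of the $G_n$ are bounded. If they are bounded, apply (a). If they are not, then for each fixed $i$ the value $\sigma_i(G_n)$ is eventually bounded away from zero. Each fixed $i$ then contributes at least $(1-o(1))\log_2n$ to the capacity. ∎

## B Approximate Planning

*Proof of Lemma 4.* **Accuracy.** Extending an influence vector deletes its first coordinate and adds a vector determined by $(h,s,a)$. This does not increase sup-distances. Along any history, the retained vector is therefore within $HN^{-5}$ of the true one.

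Since $\rho$ is $\frac14$-Lipschitz, for any policy the true and approximate processes can be coupled to disagree with probability at most $H^2N^{-5}/4$. The total reward is at most $HN$, so their values differ by at most $1/(4N)$. Backward induction is optimal among all history-dependent policies in the approximate process, which proves the first claim.

**Size.** Each element of $\mathcal M_h$ is the exact influence vector of some cost sequence. Write this sequence backwards and pad it with zeros to get $x\in[-N,N]^H$. Under $f$, its influence vector consists of the first $H-h+1$ coordinates of $G_Hx$. Under $g$, it differs from these by at most $HN\cdot N^{-8}\le N^{-6}$.

Let $v_1,\dots,v_d$ be the right singular vectors of $G_H$ with singular value at least $N^{-8}$, so that $d\le d_f(N^8)$. Each $\langle v_i,x\rangle$ lies in $[-N^{1.5},N^{1.5}]$. Partition their joint range into at most $N^{10d}$ cubes of side $N^{-7.5}$. If $x$ and $x'$ fall in the same cube, then

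$$\|G_H(x-x')\|_2\le H\sqrt d\,N^{-7.5}+2N^{1.5}N^{-8}\le2N^{-6}.$$

Their influence vectors are then within $4N^{-6}\le N^{-5}$ of each other. Each cube thus contributes at most one element to $\mathcal M_h$. ∎

## C Candidate Curves

*Proof of Lemma 5.* We approximate $f$ by the output of a norm-preserving linear system, and then describe that system by $2d$ numbers.

**A subspace.** Let $\theta=e^{-1/H}$, $\tilde f_t=\theta^tf_t$, and $\psi_j=(\tilde f_j,\tilde f_{j+1},\dots)\in\ell_2$ for $j\in[H]$. The first $n$ coordinates of $\psi_j$ form column $j$ of $DG_nD$, where $D=\mathrm{diag}(\theta^{i-1/2})$. Since $\|D\|\le1$, this matrix is within $1/n$ of a matrix of rank at most $d$. The remaining coordinates have squared norm at most $He^{-2n/H}\le n^{-2}$.

Hence all $\psi_j$ lie within $\zeta=2/n$ of a subspace $U$ of dimension $d'\le\min\{d,H\}$. (If $d\ge H$, take their span.) Let $\Pi$ be the orthogonal projection onto $U$, and let $y_j=\Pi\psi_j$. Then $\|y_1\|\le\sqrt H$.

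**An isometry.** Let $\mathsf S$ be the left shift. The contraction $y\mapsto(y(1),\Pi\mathsf Sy)$ sends $\psi_j$ to $(\tilde f_j,y_{j+1})$ for $j<H$. Let $\Phi$ be its restriction to $U$. Take a polar decomposition $\Phi=W|\Phi|$, with $W:U\to\mathbb R\oplus U$ an isometry. Since $(1-s)^2\le1-s^2$ on $[0,1]$,

$$\|(W-\Phi)y_j\|^2\le\|y_j\|^2-\|\Phi y_j\|^2=\|(I-\Pi)\mathsf Sy_j\|^2\le(2\zeta)^2.$$

Thus $\|Wy_j-(\tilde f_j,y_{j+1})\|\le3\zeta$. The recursion $(\hat f_j,\hat y_{j+1})=W\hat y_j$, started at $\hat y_1=y_1$, therefore satisfies $|\hat f_j-\tilde f_j|\le3j\zeta\le6H/n$.

**Few parameters.** Write $Wy=(\langle p,y\rangle,My)$. Gram–Schmidt gives an orthonormal basis of $U$ with $p\in\mathrm{span}(e_1)$ and $M^\top e_i\in\mathrm{span}(e_1,\dots,e_{i+1})$ for $i<d'$. In this basis, with rows numbered $0,\dots,d'$, we have $W_{ij}=0$ whenever $j>i+1$.

The last column is supported on the last two rows. A rotation of these rows turns it into the last unit vector, and orthogonality then forces the rest of the last row to vanish. The remaining block is an isometry of the same shape. By induction, $W$ is a product of $d'$ rotations in prescribed planes, applied to $\binom0I$. The sequence $\hat f$ is thus determined by $d'$ angles and the $d'$ coordinates of $y_1$.

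**Enumeration.** Rounding these parameters to multiples of $n^{-3}$ changes each output by at most $2H^{2.5}n^{-3}\le1/n$. Enumerate all $d'\le\min\{d,H\}$ and all rounded parameters. For each choice, output the curve

$$g_0=1,\qquad g_j=\min\{g_{j-1},\max\{0,\theta^{-j}\hat f_j\}\}\quad(1\le j<H),$$

with $g_j=0$ afterwards. Since $f$ is nonincreasing in $[0,1]$, the clipping does not increase the largest error. For the right choice this error is at most $7eH/n<20H/n$, which leaves room for rational approximation. ∎

## D Regret Analysis

Let $D^k(g,c')$ be the sum of $(z_h(g,c')-z_h)^2$ over all termination indicators observed before episode $k$. Let $\mathcal L_*^k=\mathcal L^k(f,c)$.

**Lemma 10 (Global Concentration).** *With probability at least $1-1/(KH)$, for all $k\le K$, $g\in\mathcal F$ and $c'\in\mathcal C_g$,*

$$D^k(g,c')/(88\kappa)\le\mathcal L_*^k-\mathcal L^k(g,c')+\beta.$$

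*Proof.* Let $\vartheta(z)=\arcsin\sqrt{\rho(z)}$, so that $\dot\vartheta=\sqrt{\dot\rho}/2$. Bernoulli laws $p,p'$ with logits $z,z'$ have affinity

$$\Lambda=\sum_y\sqrt{p(y)p'(y)}=\cos(\vartheta(z)-\vartheta(z')).$$

We have $\dot\rho\ge1/(4e\kappa)$ on the allowed range of logits, and $-2\ln\cos x\ge x^2$. Hence $-2\ln\Lambda\ge(z-z')^2/(44\kappa)$.

Fix $(g,c')$. The product of $\sqrt{p'(Y)/p(Y)}/\Lambda$ over successive indicators $Y$ is a nonnegative martingale with mean one. By Ville's inequality, with probability $1-\delta$ and for all $k$,

$$D^k(g,c')/(44\kappa)\le\mathcal L_*^k-\mathcal L^k(g,c')+2\ln(1/\delta).$$

Take a union bound over $\mathcal F$ and a sup-norm net of radius $1/(KH^2)$ in each $\mathcal C_g$. The logarithm of the number of pairs is $O(SAH\ln(NK))$. Passing from a net point to a nearby $c'$ changes each logit by at most $1/(KH)$. It therefore changes $\mathcal L^k$ by at most $1$, and increases $D^k$ to at most $2D^k+2$. ∎

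*Proof of Theorem 6.* Call episode $k$ *good* if the inequality of Lemma 10 holds at $k$, and both $|\hat r-r|$ and $\|\hat P-P\|_1$ are everywhere at most $b^p$. An empirical distribution of $j$ samples on $S$ points has $\ell_1$ error above $\epsilon$ with probability at most $2^Se^{-j\epsilon^2/2}$ [Weissman et al., 2003]. With Hoeffding's inequality and a union bound, all episodes are good with probability at least $1-2/(KH)$. Bad episodes thus contribute at most $2$ to the expected regret. Fix a good episode.

**Local confidence.** Let $g^*\in\mathcal F$ be the approximation of $f$ from Lemma 5. Its error is at most $\bar N^{-8}$, so $|z_h(g^*,c)-z_h|\le1/(KH^2)$. Hence $c\in\mathcal C_{g^*}$ and $\mathcal L^k(g^*,\hat c^{g^*})\ge\mathcal L_*^k-2$.

By Lemma 10, no fitted log-likelihood exceeds $\mathcal L_*^k+\beta$, so $g^*$ is kept. Every kept $g$ has log-likelihood at least $\mathcal L_*^k-\beta-4$, and therefore

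$$D^k(g,\hat c^g)\le B.\tag{1}$$

Consider an earlier episode that visited $(h,s,a)$ with $h<H$. Lemma 8 for $g^*$ and the Cauchy–Schwarz inequality give

$$\big(\hat c_h^{g^*}(s,a)-c_h(s,a)\big)^2\le H\sum_{t\le h}\big(z_t(g^*,\hat c^{g^*})-z_t(g^*,c)\big)^2.$$

Summed over these episodes, the right side is at most $H(2B+2)\le4HB$. Thus $|\hat c^{g^*}-c|\le b^c$ at all steps $h<H$. The optimistic model for $g^*$ consequently has $\bar c\le c$ at these steps, and its logits satisfy $\bar z_h\le z_h+1/(KH^2)$.

**Optimism.** For an optimistic model, define

$$X_h(V)=\bar r_h-r_h+\big[(1-\rho(\bar z_h))\hat P_h-(1-\rho(z_h))P_h\big]V_{h+1}.$$

The value difference lemma [Dann et al., 2017, Lemma E.15], with histories as states, states that

$$\bar V^\pi-V^\pi=\bar{\mathbb E}^\pi\sum_hX_h(V^\pi)=\mathbb E^\pi\sum_hX_h(\bar V^\pi),$$

where the sums run over the steps reached. For $g^*$ we have $\bar r-r\ge(H-1)b^p$ and $0\le V_{h+1}^\pi\le H-1$. Hence $X_h(V^\pi)\ge-1/(KH)$, and $\bar V^\pi\ge V^\pi-1/K$ for every $\pi$. By Lemma 4, the run for $g^*$ is not abandoned, and the selected model satisfies $\bar V^{\pi_k}\ge V^*-2/K$.

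**Decomposition.** Optimistic values lie in $[0,3H^2]$. Let $g$ be the selected curve and $\hat z_h=z_h(g,\hat c^g)$. The second identity gives

$$V^*-V^{\pi_k}\le\frac2K+5H^2\,\mathbb E^{\pi_k}\Big[\underbrace{\sum_hb_h^p}_{(a)}+\underbrace{H\sum_{h<H}\min\{1,b_h^c\}}_{(b)}+\underbrace{\sum_{h<H}\min\{1,|\hat z_h-z_h|\}}_{(c)}\Big].$$

We sum each term over episodes.

**Term (a).** Each visit is survived with probability at least $1/\kappa$. Therefore

$$\mathbb E\sum_{\text{visits}}\frac1{\tilde n_h^k\vee1}\le\kappa\,\mathbb E\sum_{\text{survived visits}}\frac1{\tilde n_h^k\vee1}\le\kappa SAH(2+\ln K).$$

By Cauchy–Schwarz, the expected total of (a) is $\tilde O(HS\sqrt{\kappa AK})$.

**Term (b).** Since $\sum_{\text{visits}}(n_h^k\vee1)^{-1/2}\le3H\sqrt{SAK}$, the total is $\tilde O(H^3SA\sqrt{\kappa K})$.

**Term (c).** Let $\phi_h\in\{0,1\}^{SAH}$ indicate the triples visited up to step $h$. Then $\hat z_h-z_h=\langle\phi_h,\theta_h\rangle$, where

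$$\theta_h(t,s,a)=g_{h-t}\hat c_t^g(s,a)-f_{h-t}c_t(s,a),\qquad\|\theta_h\|_2^2\le16N^5.$$

Let $\Sigma=N^{-5}I+\sum\phi_h\phi_h^\top$, summed over earlier episodes that reached step $h$. By (1), $\theta_h^\top\Sigma\theta_h\le2B$, so $|\hat z_h-z_h|^2\le2B\,\phi_h^\top\Sigma^{-1}\phi_h$. For each $h$, the elliptical potential lemma [Abbasi-Yadkori et al., 2011, Lemma 11] gives

$$\sum_k\min\{1,\phi_h^\top\Sigma^{-1}\phi_h\}\le2SAH\ln(1+KHN^5).$$

By Cauchy–Schwarz, the total of (c) is $\tilde O(H^2SA\sqrt{\kappa K})$. Multiplying the three totals by $5H^2$ proves the regret bound.

**Running time.** Step 1 maximizes a concave function over a bounded polytope containing the sup-norm ball of radius $1/H$. The polytope has an efficient separation oracle, because extreme logits are attained by extremizing each $c'_t$ separately. Each maximization therefore takes polynomial time. Lemma 5 and the cap in step 3 give the claimed total. ∎

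## E Hardness

Write $G=G_n$, $T=T_n$, $Q=n^{18}$ and $\xi=n^{-16}$. Choose orthonormal eigenvectors $v_1,\dots,v_d$ of the symmetric matrix $G$, with eigenvalues $|\lambda_i|\ge1/n$. Set $q_i=n^4v_i/\lambda_i$, so that $\|q_i\|_2\le n^5$.

We describe the construction in exact arithmetic. The final gaps have inverse-polynomial slack. It therefore suffices to compute all numbers, and to satisfy the eigenvector and orthonormality equations, to within $2^{-n}$. This takes polynomial time.

### E.1 One Round

The actions are the multiples of $1/Q$ in $[-1,1]$. Fix weights $\omega\in[0,1]^n$. A round has three parts.

1. In $n$ *write steps*, the agent plays $x_n,\dots,x_1$, in this order.
2. The next transition draws a *challenge* $(i,j)$ uniformly from $[d]^2$.
3. In $n$ *read steps*, the agent plays $y_1,\dots,y_n$.

If these numbers were the costs, they would add $\Delta_l$ to the logit of the $l$-th read step, where

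$$\Delta=Gx+Ty.$$

Call $\langle q_i,Gx\rangle$ the *stored value* of variable $i$, and $-\langle q_i,Ty\rangle$ its *declared value*. Their difference is $\langle q_i,\Delta\rangle$.

The state holds the challenge and three counters. They accumulate $\langle\omega,\Delta\rangle$ and the declared values of $i$ and $j$. Each is a linear form in the actions, with coefficients of magnitude at most $n^6$. The last two involve only actions played after the challenge. Each term is rounded to a multiple of $1/Q$, so a counter has error at most $n/Q$ and takes $n^{O(1)}$ values.

The round *accepts* if the first counter is at least $-2\xi$, and the other two are within $1/8$ of the coordinates of some pair in $\mathcal R_{ij}$.

**Lemma 11 (One Round).**

*(a) If the problem is satisfiable, some $x,y$ with $\|\Delta\|_1\le\xi$ are accepted for every challenge.*

*(b) Acceptance implies $\langle\omega,\Delta\rangle\ge-3\xi$.*

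*(c) If the problem is unsatisfiable, every $x$ has a bad challenge, for which acceptance implies $\|\Delta\|_2\ge n^{-5}/4$.*

*Proof.* For (a), take a solution $\chi$ and set

$$x^0=n^{-4}\sum_i\chi_iv_i,\qquad y^0=-T^{-1}Gx^0.$$

Then $\|x^0\|_2\le n^{-2.5}$, and Lemma 8 gives $\|y^0\|_2\le n^2\|x^0\|_2\le1$. For these vectors $\Delta=0$ and the declared values equal $\chi$. Rounding them to the action grid gives $\|\Delta\|_\infty\le n/Q$ and moves each declared value by at most $n^7/Q$. Both tests pass.

Part (b) follows from the bound on the counter error.

For (c), round each stored value to a nearest element of $[n]$. The resulting assignment violates some $\mathcal R_{ij}$. Suppose that this challenge is accepted through a pair in $\mathcal R_{ij}$, and that $\|\Delta\|_2<n^{-5}/4$. The two stored values are then within $1/8+n/Q+1/4<1/2$ of that pair. They therefore round to it, a contradiction. ∎

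### E.2 A Constant Gap

*Proof of Theorem 7(A).* We run $J=2n^3$ rounds with $\omega=\mathbf 1$. The terminator may never forget, so we must keep the rounds from interfering.

**Spacing.** Assign a number $\nu_h$ to every step. On write and read steps it is the action. Each round is followed by a closing step with number $-\sum_lx_l-\sum_ly_l$, which a fourth counter computes exactly. The numbers of a round then sum to zero, and their absolute values sum to at most $4n$. Rounds start every $L\ge4n$ steps, with the counters reset, and the remaining steps have $\nu_h=0$.

Seen from a read step, the round $j$ places earlier lies at lags in $[jL-2n,jL+2n]$. Since each round sums to zero, earlier rounds contribute at most $4nI(L)$ in absolute value to $\sum_tf_{h-t}\nu_t$, where

$$I(L)=\sum_{j=1}^{J-1}\big(f_{jL-2n}-f_{jL+2n}\big).$$

Let $L$ range over the first $8n^9J$ positive multiples of $4n$. For fixed $j$, the intervals $[jL-2n,jL+2n]$ have disjoint interiors. The total decrease of $f$ is at most $1$, so $\sum_LI(L)\le J$. We can therefore find an $L$ in this range with $I(L)\le1/(4n^9)$.

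**The instance.** Let $H=JL$ and $b=0$. The only reward is $1$ at step $H$, paid if all rounds accepted. One more bit of state records this condition. Set $o_h=-n$ on read steps and $o_h=-n-4n^9J$ elsewhere, and define

$$c_h=n^8\nu_h+(T_H^{-1}o)_h.$$

By Lemma 8 the size is $n^{O(1)}$, with an absolute exponent. The logits are $z_h=o_h+n^8\sum_tf_{h-t}\nu_t$. Outside read steps they are at most $-n$. On the $l$-th read step of a round,

$$|z_h-(n^8\Delta_l-n)|\le1.$$

**Satisfiable case.** The agent repeats the actions of Lemma 11(a). All rounds accept and all logits are at most $2-n$. Hence $V^*\ge1-He^{2-n}\ge0.99$.

**Unsatisfiable case.** Whatever the past, each round draws a bad challenge with probability at least $n^{-2}$. On this event, acceptance implies

$$\max_l\Delta_l\ge\frac{\|\Delta\|_1+\sum_l\Delta_l}{2n}\ge\frac{n^{-5}/4-3\xi}{2n}\ge\frac{n^{-6}}{16}.$$

Some read step then has logit at least $n^2/16-n-1\ge0$. The first read step with a nonnegative logit is survived with probability at most $1/2$. Each round is thus survived and accepted with conditional probability at most $1-1/(2n^2)$. Hence $V^*\le e^{-n}\le0.01$. ∎

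### E.3 Nonnegative Costs and Polynomial $\kappa$

*Proof of Theorem 7(B).* We use one round, followed by a final step with zero cost that pays $1$ on acceptance. Let $\eta=1/(4n)$, let $\nu_h$ be the action at step $h\le2n$, and set

$$c_h=\eta(\nu_h+1)+16\ln n\cdot u_{h-n-1},\qquad b=17\ln n+1.$$

These costs are nonnegative. The first term contributes between $0$ and $1$ to each logit. By Lemma 8, the second contributes $0$ on write steps and $16\ln n$ on read steps. Write logits therefore lie in $[-b,-17\ln n]$, and read logits lie in $\mathcal I=[-\ln n-1,-\ln n]$. In particular, we may take $\kappa=4en^{17}$.

The $l$-th read logit equals $o_l+\eta\Delta_l$, where

$$o_l=-\ln n-1+\eta\sum_{t=0}^{n+l-1}f_t\in\mathcal I.$$

Choose $\omega_l=\rho(o_l)$. Let $\varphi(z)=\ln(1+e^z)$ and $Z=\sum_l\varphi(o_l)\le1$. An action sequence survives the read steps with probability $\exp(-\sum_l\varphi(o_l+\eta\Delta_l))$. The value of a policy is the expectation of the acceptance indicator times the survival probability, taken over the challenge and the actions it would play if never terminated.

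In the satisfiable case, use the actions of Lemma 11(a). The write steps are survived with probability at least $1-\xi$, and $\varphi$ is 1-Lipschitz. Hence

$$V^*\ge(1-\xi)e^{-Z-\xi}\ge v:=e^{-Z}(1-3\xi).$$

In the unsatisfiable case, use $\varphi'=\rho$ and $\varphi''\ge1/(12n)$ on $\mathcal I$. By Lemma 11(b), every accepted sequence satisfies

$$\sum_l\varphi(o_l+\eta\Delta_l)\ge Z-3\xi+\frac{\eta^2\|\Delta\|_2^2}{24n}.$$

On a bad challenge the last term is at least $\zeta=n^{-13}/6144$. Therefore

$$V^*\le e^{-Z+3\xi}\big(1-\zeta/(2n^2)\big).$$

Since $\zeta/n^2=\Theta(n^{-15})$ and $Z\le1$, this is at most $v-\xi$ for large $n$. ∎

### E.4 Proof of Theorem 1(c) and (d)

Given a graph with $m$ vertices, approximate $\mathcal E_f(n)$ to within $1$ for $n=1,2,\dots$, and stop at the first estimate that is at least $4m+1$. By Lemma 9(b) and (c), the search ends and

$$4m\le\mathcal E_f(n)\le4m+O(\log n).$$

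As $m\to\infty$ we have $n\to\infty$, so Lemma 9(c) gives $\log n=o(m)$.

Split the vertices into blocks of size $\lfloor\log_3n\rfloor\ge\frac12\log_2n$, the last possibly smaller. Lemma 9(a) gives $d_f(n)\ge2m/\log_2n$, so there are at most $d_f(n)$ blocks. Encode the colorings of each block by elements of $[n]$. Let $\mathcal R_{ij}$ contain the pairs that define a proper coloring of the union of blocks $i$ and $j$. This constraint problem is satisfiable if and only if the graph is 3-colorable.

Apply Theorem 7 with $N=n^C$. An algorithm as in (c), run on instance (A), would decide 3-colorability in time

$$\mathrm{poly}(n)\,2^{\gamma\mathcal E_f(n)}=2^{(4\gamma+o(1))m}.$$

This contradicts ETH when $\gamma\le\gamma_0/5$.

For (d), simulate the learner on instance (B). Choose $K=\mathrm{poly}(N)$ so that $K\ge10^3/\xi^2$ and $\mathbb E\,\mathrm{Reg}(K)\le K\xi/100$. By Markov's inequality, the average regret is at most $\xi/4$ with probability at least $0.96$. By Azuma's inequality, the average observed reward is within $\xi/8$ of the average of the $V^{\pi_k}$ with probability at least $0.99$. Comparing it with $v-\xi/2$ decides 3-colorability within the same time bound. ∎

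## F Windows and Power Laws

*Proof of Corollary 3(a).* For $n\ge w\ge2$, the nonzero block of $G_n$ is $(\mathbf 1\{i+j\le w\})_{i,j<w}$. Up to the order of its rows, this is the prefix-sum matrix, whose inverse takes differences and has norm at most $2$. Hence $d_f(n)=w-1$, and Lemma 4 gives time $N^{O(w)}$.

For the lower bound, use the coloring reduction with $w-1$ blocks and $n=3^{\lceil m/(w-1)\rceil}$. For a window the reduction takes time $n^{O(1)}=2^{O(m/w)}$, with an absolute constant in the exponent. A planner with time $O(N^{\gamma'w})$ would then decide 3-colorability in time $2^{O((\gamma'+1/w)m)}$. This contradicts ETH for small $\gamma'$ and large $w$. Taking $n=m$, $w=m+1$ and one vertex per block gives NP-hardness. ∎

*Proof of Corollary 3(b).* By Theorem 1 and Lemma 9(c), it suffices to show that $\mathcal E_f(n)=\Theta(\log^3n)$. Constants may depend on $\alpha$.

**Upper bound.** The function $F(z)=(1+z)^{-\alpha}$ is analytic and bounded by $1$ on the right half-plane. For the rows $i\in[2^l,2^{l+1})$, expand $F(i+j-1)$ in powers of $i-\frac32 2^l$. By Cauchy's estimates, the first $p$ terms have error at most $\frac32 3^{-p}$. They define a matrix of rank at most $p$ on these rows.

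Thus $G_n$ is within $\frac32n3^{-p}$ of a matrix of rank at most $p(1+\log_2n)$. Taking $p=O(\log n)$ gives $d_f(n)=O(\log^2n)$, and Lemma 9(a) applies.

**Lower bound.** Write

$$(G_n)_{ij}=(ij)^{-\alpha/2}\,\psi(\ln i-\ln j),\qquad\psi(t)=(2\cosh(t/2))^{-\alpha}.$$

The beta integral and Stirling's formula give the Fourier transform bound

$$\hat\psi(\omega)=|\Gamma(\alpha/2+\mathrm i\omega)|^2/\Gamma(\alpha)\ge c_\alpha e^{-4|\omega|}.$$

Let $t_1,\dots,t_p$ be $\delta$-separated, and let $R=6/\delta$. We use an argument of the type of Ingham [1936]. The Fejér kernel $\int_{-R}^R(1-|\omega|/R)e^{\mathrm i\omega t}d\omega$ equals $R$ at $t=0$ and lies in $[0,4/(Rt^2)]$ elsewhere. On the differences $t_j-t_l$, its off-diagonal row sums are at most $4\pi^2/(3R\delta^2)\le R/2$. Hence, for real $x$,

$$\sum_{j,l}x_jx_l\,\psi(t_j-t_l)=\frac1{2\pi}\int\hat\psi(\omega)\Big|\sum_jx_je^{\mathrm i\omega t_j}\Big|^2d\omega\ge\frac{c_\alpha Re^{-4R}}{4\pi}\|x\|_2^2.$$

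Take $\delta=96/\ln n$, so that $e^{-4R}=n^{-1/4}$, and let $\tau=\min\{1,1/(4\alpha)\}$. For large $n$, the integers $\lceil n^{\tau/2}e^{2\delta j}\rceil$ with $0\le j\le\tau\ln n/(8\delta)$ lie in $[1,n^\tau]$ and have $\delta$-separated logarithms. There are $\Omega(\log^2n)$ of them.

The principal submatrix of $G_n$ on these indices has smallest eigenvalue $\Omega(n^{-\alpha\tau}n^{-1/4})=\Omega(n^{-1/2})$. By interlacing, $G_n$ has $\Omega(\log^2n)$ singular values at least this large. Each contributes $\frac12\log_2n-O(1)$ or more to the capacity, so $\mathcal E_f(n)=\Omega(\log^3n)$. ∎
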